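# Average robustness under lazy training: sharp bounds in width, depth and training radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu, Chrysos and Cevher (2022) gave an upper bound on the perturbation stability of a lazily trained deep ReLU network. Their bound does not account for how far training moves the weights, and earlier bounds that do account for it grow polynomially with the width. We determine the order of the perturbation stability over all training rules that move the standardized weights by at most $\rho$. For polynomial width and data of correlation dimension at least four, the worst case is $\sigma(1+\rho\sqrt{L/(od)})$ up to constants. Here $\sigma$ is the scale set by the initialization, $L$ is the depth, and $d,o$ are the input and output dimensions. The factor $\sqrt L$ comes only from the size of the output: for outputs of a given size, the bound depends on width and depth only through $\sigma$. For noisy training we also prove a bound at every width and depth, for arbitrary data on the sphere, which has no peak at moderate width.

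## 1 Introduction

Small changes of the input can change the prediction of a deep network, and there is no agreement on how the architecture affects this. Bubeck and Sellke (2021) show that smooth interpolation needs many parameters. The upper bounds of Wu et al. (2021) and Huang et al. (2021) deteriorate as the network grows. Zhu et al. (2022) studied the question through the following average-case measure.

**Definition 1** (*perturbation stability*; Zhu et al., 2022). For a network $f:\mathbb R^d\to\mathbb R^o$ with random weights $W$, let
$$\mathscr P(f,\epsilon)=\mathbb E_{x,\hat x,W}\big\|\nabla_xf(x;W)^\top(x-\hat x)\big\|_2 ,$$
where $x\sim\mathcal D_X$ is independent of $W$, and $\hat x$ is uniform in the ball of radius $\epsilon$ around $x$.

Consider a network of width $m$ and depth $L$ whose first, intermediate and last layers are initialized with standard deviations $\beta_1,\beta,\beta_L$. Put
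$$\gamma=\beta/\sqrt{2/m},\qquad \sigma=\sqrt{mo}\,\beta_1\beta_L\gamma^{L-2}.$$
The main theorem of Zhu et al. (2022) asserts that, under lazy training,
$$\mathscr P(f,\epsilon)/\epsilon\lesssim\sigma\Big(1+\sqrt{L^3m/o}\;e^{-m/L^3}\Big).\tag{1}$$
It comes with no lower bound, and it does not say how much training is allowed. We introduce the training radius $\rho$ and prove matching upper and lower bounds, see Table 1.

*Table 1: Worst-case perturbation stability over all training rules of radius $\rho$ (Theorem 1, with $A=O(1)$).*

| Initialization | $(\beta_1^2,\beta^2,\beta_L^2)$ | Exact order of $\sup\mathscr P/\epsilon$ |
|---|---|---|
| LeCun | $(1/d,\,1/m,\,1/m)$ | $\big(\sqrt{o/d}+\rho\sqrt L/d\big)\,2^{-(L-2)/2}$ |
| He | $(2/d,\,2/m,\,2/m)$ | $\sqrt{o/d}+\rho\sqrt L/d$ |
| NTK | $(2/m,\,2/m,\,1/o)$ | $1+\rho\sqrt{L/(od)}$ |

For **lazy training** at polynomial width, we show that:

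- relative to $\sigma$, the width costs nothing, not even a logarithm, however the weights are chosen in the lazy ball;
- the depth costs exactly $\sqrt L$ in the training term, and it does so only through the size of the output;
- some spread of the data is necessary, since for a point mass the worst case grows at least like $m^{1/6}$.

For **noisy training** with a bounded budget, we show that:

- the second term of (1) can be deleted at every width and depth, and the first can be multiplied by $e^{-cL/m}$.

**Notations:** $C,c>0$ are absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product.

## 2 Related work

**Networks at initialization:** Hanin and Nica (2020) identify the law of the Jacobian of a random ReLU network. Hanin et al. (2022) deduce that the expected length distortion decays like $e^{-5L/(8m)}$. Dirksen et al. (2025) determine the Lipschitz constants of wide random networks without biases up to absolute constants. These results concern untrained weights.

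**Robustness under lazy training:** Lazy training (Jacot et al., 2018; Chizat et al., 2019) is usually analyzed uniformly over a ball around the initialization (Allen-Zhu et al., 2019; Cao and Gu, 2019). Wu et al. (2021) bound input gradients in this way, at a polynomial cost in the width. Wang et al. (2022) find adversarial examples throughout such a ball for two-layer networks. Dohmatob and Bietti (2022) and Bombari et al. (2023) give precise results for two-layer models and their linearizations. We know of no earlier width-independent bound that is uniform over the lazy ball of a deep ReLU network.

**Techniques:** We use the following ideas from earlier work:

- the sparsity of activation changes (Allen-Zhu et al., 2019);
- the arc-cosine angle recursion (Cho and Saul, 2009; Buchanan et al., 2021);
- Gaussian conditioning for the backward pass (Arora et al., 2019);
- the Fourier energy method for projections of measures (see Peres and Schlag, 2000);
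- Maurey's sampling argument (Pisier, 1981);
- mutual information bounds for individual samples (Xu and Raginsky, 2017; Bu et al., 2020).

The main new steps are Lemmas 6 and 8. They show that weights chosen with full knowledge of the initialization change only about $\sqrt m$ activations per layer at a fresh input, and that these changes act almost linearly on the gradient.

## 3 Problem setting

**Assumption 1.** The inputs satisfy $\|x\|=1$.

**Assumption 2.** There is $A\ge1$ such that the angle $\theta$ between independent $x,x'\sim\mathcal D_X$ satisfies $\mathbb P(\sin\theta\le t)\le(At)^4$ for all $t>0$.

**Remark:** Assumption 2 holds with $A=1$ for the uniform law on the unit sphere of any subspace of dimension $k\ge5$, because $\sin^2\theta\sim\mathrm{Beta}(\frac{k-1}2,\frac12)$. It also holds for any law with density at most $A^4$ relative to such a uniform law. It implies $\mathbb E\sin^{-3}\theta\le4A^3$. We assume nothing about the labels, the loss or the sample size.

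### 3.1 Network

Let $L\ge2$ and $\phi(z)=\max(z,0)$. The network is
$$f(x;W)=W_L\phi(W_{L-1}\cdots\phi(W_1x)),$$
with $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{o\times m}$ and all other matrices in $\mathbb R^{m\times m}$. Gradients are computed by the chain rule with $\phi'(z)=1\{z\ge0\}$, as in Zhu et al. (2022).

**Initialization:** $W_l=\beta_lG_l$, where the $G_l$ have independent $\mathcal N(0,1)$ entries and $\beta_2=\dots=\beta_{L-1}=\beta$.

### 3.2 Training rules

**Definition 2** (*$\rho$-lazy rule*). A $\rho$-lazy rule is any random tuple $\Delta=(\Delta_1,\dots,\Delta_L)$, depending arbitrarily on $G$ and on the training data, with $\sum_l\|\Delta_l\|_F^2\le\rho^2$. The trained network $\hat f$ has weights $\beta_l(G_l+\Delta_l)$.

A radius that does not grow with $m$ is the usual neural tangent scale. For instance, a gradient flow in the variables $G$, run for time $T$ on a loss with values in $[0,1]$, is $\sqrt T$-lazy by energy dissipation and Cauchy–Schwarz.

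## 4 Main results

Section 4.1 treats arbitrary lazy rules. Section 4.2 treats noisy training at all widths.

### 4.1 Sharp bounds on the perturbation stability under lazy training

The following theorem is proved in Appendix B.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds under Assumptions 1 and 2 whenever $m\ge((2+\rho)ALdo)^{C_0}$.*

*(i) Every $\rho$-lazy rule satisfies*
$$\frac{\mathscr P(\hat f,\epsilon)}{\epsilon}\lesssim\sigma\Big(1+\frac{A^{3/2}\rho}{\sqrt{od}}\Big)+\frac{\mathbb E\|\hat f(x)\|}{\sqrt d}.$$
*If $A^{3/2}\rho\le c\sqrt{od}$, then every $\rho$-lazy rule satisfies $\mathscr P(\hat f,\epsilon)/\epsilon\asymp\sigma+\mathbb E\|\hat f(x)\|/\sqrt d$.*

*(ii) The supremum over all $\rho$-lazy rules satisfies*
$$\sigma\Big(1+\frac{\rho\sqrt L}{\sqrt{od}}\Big)\lesssim\sup\frac{\mathscr P(\hat f,\epsilon)}{\epsilon}\lesssim\sigma\Big(1+\frac{\rho(\sqrt L+A^{3/2})}{\sqrt{od}}\Big).$$

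**Remark:** Assumption 2 cannot be dropped. Take $\mathcal D_X$ to be a point mass at $x$, with $L=2$, $o=1$, $\rho=1$ and fixed $d\ge2$. Fix a unit $v\perp x$ and put $t=m^{-1/3}$. With probability tending to one, between $ctm$ and $tm$ rows $g_j$ of $G_1$ satisfy $-t<g_j\cdot x<0$ and $(G_2)_j\,g_j\cdot v\ge1$. Adding $tx$ to these rows costs at most $t^3m=1$ in squared norm. It raises the derivative along $v$ by $\gtrsim\sigma m^{1/6}$.

**Comparison of the three initializations:** Let $A=O(1)$.

**1) He and NTK initialization** ($\gamma=1$). Here $\sigma$ depends on neither $m$ nor $L$. By (i), a network with bounded outputs obeys a bound free of both. By (ii), a rule that inflates the output can lose a factor $\sqrt L$ in the training term, and no rule loses more.

**2) LeCun initialization** ($\gamma=1/\sqrt2$). Here $\sigma$ decays exponentially in $L$. However, (2) below gives $\mathscr P/\epsilon\gtrsim\mathbb E\|\hat f(x)\|/\sqrt d$ for all weights. The exponential gain therefore requires exponentially small outputs.

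**Comparison with previous work:** Table 2 lists the bounds under the NTK initialization. The first two are quoted as converted by Zhu et al. (2022).

*Table 2: Bounds on $\mathscr P/\epsilon$ under the NTK initialization. The last two rows use the hypotheses of Theorem 1 with $A=O(1)$.*

| Source | Bound |
|---|---|
| Huang et al. (2021) | $O(2^{(3L-5)/2}\sqrt m)$ |
| Wu et al. (2021) | $O(L^2m^{1/3}\sqrt{\log m}+\sqrt{mL})$ |
| Zhu et al. (2022), radius unspecified | $O(1+\sqrt{L^3m/o}\,e^{-m/L^3})$ |
| Theorem 1, worst case | $\Theta(1+\rho\sqrt{L/(od)})$ |
| Theorem 1, if $\mathbb E\lVert\hat f(x)\rVert\lesssim\sqrt d$ | $O(1+\rho/\sqrt{od})$ |

In the proof of Lemma 4 of Zhu et al. (2022), the bound on the weight displacement is expressed through the level of a tail probability and then integrated out. The actual displacement of the trained network never enters. Theorem 1 shows that, in its setting with $A=O(1)$, the bound (1) holds for all $\rho$-lazy rules if and only if $\rho\lesssim\sqrt{od/L}$. Our proofs do not use (1).

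### 4.2 An upper bound at every width and depth under noisy training

Consider the iteration
$$G^{(0)}=G,\qquad G^{(t+1)}=\sqrt{1-\eta_t^2}\,G^{(t)}+u_t+\eta_t\Gamma_t\quad(0\le t<T).$$
The $\eta_t\in(0,1]$ are deterministic, the $\Gamma_t$ are fresh standard Gaussian tuples, and $u_t$ is any function of the training data and the past. Clipped gradient descent with noise and matching weight decay is an example. The following theorem is proved in Appendix C.

**Theorem 2.** *Suppose that Assumption 1 holds and $\sum_t\|u_t\|_F^2/\eta_t^2\le K^2$ on every path. For all $m\ge1$ and $L\ge2$, the network with weights $\beta_lG_l^{(T)}$ satisfies*
$$\frac{\mathscr P(\hat f,\epsilon)}\epsilon\lesssim\sigma\Big(1+\frac K{\sqrt{\max(o,d)}}\Big)\exp\Big(CK\sqrt{\frac Lm}-c\frac Lm\Big).$$

**Remark:** For $K=O(1)$ the bound is $O(\sigma e^{-cL/(2m)})$. At $m=L^3$ and $o=1$ this improves on (1) by a factor of order $L^3$. The decay at $K=0$ is the effect found by Hanin et al. (2022).

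## 5 Conclusions

For wide networks and spread-out data, the average robustness after lazy training is controlled by the initialization scale, the training radius and the size of the output. Width and depth enter the bound only through these quantities. Under noisy training with a bounded budget, the perturbation stability is $O(\sigma\epsilon)$ at every width and depth.

## Appendix introduction

Appendix A fixes notation and states two standard tools. Appendices B and C prove Theorems 1 and 2. Appendix D discusses limitations.

## A Symbols and notation

Put $a=\sqrt{2/m}$. For an input $x$ we use the following symbols.

| Symbol | Definition |
|---|---|
| $z_l,\ h_l,\ F$ | $h_0=x$, $z_l=G_lh_{l-1}$, $h_l=a\phi(z_l)$, $F=z_L$ |
| $D_l$ | $\mathrm{diag}(1\{z_l\ge0\})$ |
| $U_l,\ H_l,\ J$ | input Jacobians: $H_0=I$, $U_l=G_lH_{l-1}$, $H_l=aD_lU_l$, $J=U_L$ |
| $N_{l,k}$ for $k<l$ | $(aG_l)D_{l-1}(aG_{l-1})\cdots D_{k+1}(aG_{k+1})$ |
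| $M_{l,k}$ | $N_{l,k}D_k$ for $k<l$, and $M_{l,l}=I$ |
| $I_l(t)$ | $\{j:\lvert z_{lj}\rvert\le t\}$ |
| $P_x$ | $I-xx^\top$ |

A hat marks the same quantity for the weights $G+\Delta$. A prime marks it for a second input $x'$.

By homogeneity, $\hat f=\sigma\hat F/\sqrt{2o}$ and $\hat Jx=\hat F$. For a standard Gaussian vector $g$ and any matrix $B$, $\mathbb E\|Bg\|\asymp\|B\|_F$. Polar coordinates therefore give
$$\frac{\mathscr P(\hat f,\epsilon)}\epsilon\asymp\frac\sigma{\sqrt{od}}\,\mathbb E\|\hat J\|_F,\qquad\|\hat J\|_F^2=\|\hat JP_x\|_F^2+\|\hat F\|^2.\tag2$$

**Conventions for Appendix B.** Let $\Lambda=(2+\rho)ALdo\log m$. We write $X\prec Y$, or $X=\tilde O(Y)$, if $\|X\|\le\Lambda^CY$. Taking $C_0$ large ensures $\Lambda^C\le m^c$ for each of the finitely many pairs $C,c$ that occur.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\Lambda^2+O(\Lambda)}$. We may intersect $e^{O(\Lambda)}$ such events, which covers nets of size $m^{O(od)}$. All network quantities that we integrate are bounded by $m^{O(L)}\prod_l(1+\|G_l\|)^{O(1)}$, which has second moment $e^{O(\Lambda)}$. So these failures contribute at most $m^{-10}$ to expectations, and we omit them.

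**Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Let $X_j$ be independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le B$. Put $X=\sum_jX_j$ and $\lambda=\lambda_{\min}(\mathbb EX)$. Then
$$\mathbb E\|X\|\le2\|\mathbb EX\|+B\log N,\qquad\mathbb P(\lambda_{\min}(X)\le\lambda/2)\le Ne^{-\lambda/(8B)}.\tag3$$

**Information inequality.** Let $\mathsf I$ denote mutual information. Suppose an event $\mathcal B$ has probability at most $e^{-\ell}$ under the product of the marginal laws of $X$ and $Y$. Data processing for relative entropy gives
$$\mathbb P((X,Y)\in\mathcal B)\le(\mathsf I(X;Y)+\log2)/\ell.\tag4$$

## B Proof of the sharp bounds under lazy training

The main task is to prove
$$\mathbb E\|(\hat J-J)P_x\|_F\le CA^{3/2}\rho+m^{-c}.\tag5$$
For this purpose we may enlarge $\rho$ and assume $\rho\ge m^{-0.1}$.

Lemmas 1–4 concern the initialization. Lemma 5 splits $\hat J-J$ into a linear term and terms caused by activation changes, which we call *flips*. Lemmas 6–8 control the flips. Lemma 9 bounds the resulting linear maps uniformly in the depth.

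### B.1 Relevant lemmas

Let $\Upsilon=a^2\chi^2_B$ with $B\sim\mathrm{Bin}(m,\frac12)$. It is an average of $m$ independent subexponential variables of mean one. The first lemma is the bias-free form of Proposition 2 of Hanin and Nica (2020), and it holds at every width.

**Lemma 1.** *For fixed $x\ne0$, the law of $U_l$ is unchanged if the $D_i$ are replaced by diagonal matrices with i.i.d. Bernoulli$(\frac12)$ entries, independent of $G$. The same holds for $N_{l,k}$ given $G_1,\dots,G_k$, provided $h_k\neq0$.*

*Proof.* Fix nonzero diagonal $0/1$ matrices $E_1,\dots,E_{l-1}$. Replace $G_i$ by $\Sigma_iG_i\Sigma_{i-1}$, where the $\Sigma_i$ are diagonal sign matrices and $\Sigma_0,\Sigma_l$ are identities. This preserves the law of $G$ and the product $G_lE_{l-1}\cdots E_1G_1$. Almost surely, exactly one of the $2^{m(l-1)}$ choices makes $D_i=E_i$ for all $i<l$. Averaging over the choices proves the claim, because patterns containing a zero matrix give a zero product in both models. For $N_{l,k}$, apply this to the subnetwork with input $h_k$. ∎

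**Lemma 2.** *For a fixed unit $x$, the following event $\mathcal G$ holds w.o.p.*

*(a) $\|h_l\|=1+\tilde O(m^{-1/2})$, $\|M_{L,k}\|\le2$, all entries of $U_l$ are $\prec1$, and all rows of $G_l$ have squared norm at most $2m$.*

*(b) For $1\le p\le m$, every submatrix of $N_{l,k}$ with at most $p$ rows and $p$ columns has norm $\prec\sqrt{p/m}$.*

*(c) $|I_l(t)|\lesssim tm$ for all $l<L$ and $t\ge m^{-0.9}$.*

*Proof.* Fix unit vectors $u,v$. By Lemma 1 and rotation invariance, $\|h_l\|^2$ and $\|M_{L,k}^\top u\|^2$ are distributed as products of at most $L$ independent copies of $\Upsilon$. Likewise $u^\top U_lv$ and $u^\top N_{l,k}v/a$ are distributed as a standard Gaussian times the square root of such a product. Bernstein's inequality and a net in $\mathbb R^o$ give (a).

We have $\mathbb P(\Upsilon>1+1/L)\le e^{-cm/L^2}$. So for $p\le m/\Lambda^5$, the bound $|u^\top N_{l,k}v|\lesssim\Lambda\sqrt{p/m}$ fails with probability at most $e^{-2p\Lambda^2}$. A union bound over supports and $\frac14$-nets, at most $(9m)^{2p}$ pairs, gives (b) for these $p$. For larger $p$, split the submatrix into $\prec1$ blocks.

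Given $h_{l-1}$, the entries of $z_l$ are i.i.d. Gaussian. Chernoff's bound at dyadic $t$ gives (c). ∎

For $\theta\in(0,\pi]$ define
$$\cos\psi(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad\theta_1=\theta,\quad\theta_{l+1}=\psi(\theta_l),\qquad y_l=\frac1{1+l\theta}.$$
Then $0<\psi(\theta)<\theta$, $\psi\le\pi/2$, and $\psi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. By continuity, on $(0,\pi]$ we have $1/\psi(\theta)-1/\theta\asymp1$ and $1-\theta/\pi\le(\psi(\theta)/\theta)^3e^{C\theta^2}$. Telescoping gives the first two bounds below, and the third is elementary:
$$\theta_l\asymp\theta y_l,\qquad\prod_{i=k}^{l-1}\Big(1-\frac{\theta_i}\pi\Big)\lesssim\Big(\frac{y_l}{y_k}\Big)^3,\qquad\sum_{i\ge l}y_i^2\lesssim\frac{y_l}\theta.\tag6$$
In particular $\sin\theta_l\gtrsim y_l\sin\theta$ for all $l$, and $\sin\theta_l\asymp\theta y_l$ for $l\ge2$. We call two inputs *separated* if their angle satisfies $\sin\theta\ge m^{-0.13}$.

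**Lemma 3.** *Fix unit $x,x'$ at angle $\theta$, and let $\vartheta_l$ be the angle between $h_{l-1}$ and $h'_{l-1}$. The following hold w.o.p.*

*(a) $\|x-x'\|/L\lesssim\|h_l-h_l'\|\lesssim\|x-x'\|$.*

*(b) Suppose $x,x'$ are separated. Then $\vartheta_l=\theta_l+\tilde O(m^{-1/4})$, and so $\sin\vartheta_l\asymp\sin\theta_l$. For all unit $v\perp x$ and $v'\perp x'$,*
$$|\langle H_{l-1}v,H'_{l-1}v'\rangle|\lesssim y_l^3,$$
*and the projections of $H_{l-1}v$ and $H'_{l-1}v'$ onto $\mathrm{span}(h_{l-1},h'_{l-1})$ have norm $\lesssim y_l^2$.*

*Proof.* Given the earlier layers, $\mathbb E\langle h_l,h_l'\rangle=\|h_{l-1}\|\|h'_{l-1}\|\cos\psi(\vartheta_l)$ (Cho and Saul, 2009).

(a) Put $\varrho_l=\|h_l-h'_l\|$. The conditional mean of $\varrho_l^2$ is
$$\varrho_{l-1}^2-\tfrac2\pi\|h_{l-1}\|\|h'_{l-1}\|(\sin\vartheta_l-\vartheta_l\cos\vartheta_l).$$
We have $\sin\vartheta-\vartheta\cos\vartheta\le\min(\vartheta,\frac\pi2)(1-\cos\vartheta)$ and $\vartheta_l\lesssim\varrho_{l-1}$. So this mean lies between $\varrho_{l-1}^2/(1+C\varrho_{l-1})^2$ and $\varrho_{l-1}^2$. As $\phi$ is 1-Lipschitz, Bernstein's inequality gives relative fluctuations $\tilde O(m^{-1/2})$. Iterating gives $\varrho_l\lesssim\varrho_0$ and $1/\varrho_l\lesssim1/\varrho_0+L$.

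(b) The map $\cos\vartheta\mapsto\cos\psi(\vartheta)$ is 1-Lipschitz. Hence $\cos\vartheta_l=\cos\theta_l+\tilde O(m^{-1/2})$, which gives the first claim.

For a row $g$ of $G_l$, put
$$z=g\cdot h_{l-1},\quad z'=g\cdot h'_{l-1},\quad u=g\cdot H_{l-1}v,\quad u'=g\cdot H'_{l-1}v'.$$
Given the earlier layers, let $\alpha_l=\mathbb Euz$, $\chi_l=\mathbb Euz'$ and $\omega_l=\mathbb Euu'$. Define $\alpha_l',\chi_l'$ symmetrically. Up to errors $\tilde O(m^{-1/2})$,
$$\alpha_{l+1}=2\mathbb E[1_{z\ge0}uz],\quad\chi_{l+1}=2\mathbb E[1_{z\ge0}u\phi(z')],\quad\omega_{l+1}=2\mathbb E[1_{z\ge0}1_{z'\ge0}uu'].$$
The errors are linear or bilinear in $v,v'$, so it suffices to bound them on bases.

The first right-hand side equals $\alpha_l$, and $\alpha_1=0$. So $\alpha_l,\alpha'_l\prec m^{-1/2}$. Subtract from $u$ its component along $z$, and from $u'$ its component along $z'$, at a cost $\tilde O(m^{-1/2})$. Gaussian integration by parts then gives
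$$\chi_{l+1}=(1-\tfrac{\theta_l}\pi)\chi_l+\tilde O(m^{-1/4}),\qquad\omega_{l+1}=(1-\tfrac{\theta_l}\pi)\omega_l+2\chi_l\chi'_lp_l+\tilde O(m^{-1/4}),$$
where $p_l\asymp1/\sin\vartheta_l$ is the density of $(z,z')$ at the origin.

Since $|\chi_1|\le\sin\theta$, (6) gives $|\chi_l|,|\chi'_l|\lesssim y_l^3\sin\theta$, with the errors absorbed by separation. The projection of $H_{l-1}v$ thus has norm $\lesssim(|\alpha_l|+|\chi_l|)/\sin\vartheta_l\lesssim y_l^2$, and likewise for $v'$. Also $|\chi_l\chi_l'p_l|\lesssim\theta y_l^5$. By (6), $|\omega_l|\lesssim y_l^3(1+\theta\sum_ky_k^2)\lesssim y_l^3$. ∎

**Lemma 4.** *Fix at most $n=\lceil m^{0.51}\rceil$ pairwise separated unit vectors $x_i$. For $1\le l<L$, the Gram matrix of the $h_l(x_i)$ is $\succeq m^{-0.4}I$ w.o.p.*

*Proof.* Condition on the vectors $h_{l-1}(x_i)$. By Lemmas 2 and 3, their norms lie in $[\frac12,2]$ and their angles have sines at least $\varsigma=cm^{-0.13}/L$.

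The function $\mathsf k(t)=\cos\psi(\arccos t)$ has $\mathsf k(0)=1/\pi$, $\mathsf k'(0)=\frac12$ and $\mathsf k''(t)=1/(\pi\sqrt{1-t^2})$. So its Taylor coefficients are nonnegative, and that of $t^{2p}$ is $\asymp p^{-5/2}$. All entrywise powers of the matrix of cosines are positive semidefinite. For $p\ge\varsigma^{-2}\log(2n)$, the $2p$-th power is $\succeq I/2$ by diagonal dominance. Hence the conditional mean of the Gram matrix has least eigenvalue $\gtrsim\varsigma^3\log^{-3/2}(2n)\ge\Lambda^{-C}m^{-0.39}$.

The Gram matrix is a sum of independent positive semidefinite terms, one for each neuron $j$. Discard those with $\max_i|z_{lj}(x_i)|>4\Lambda$, which changes the mean negligibly. The remaining terms have norm $\prec n/m\prec m^{-0.49}$. Now apply (3). ∎

We turn to the trained network. Let $\delta_l=\hat z_l-z_l$, let $S_l$ be the set of flips in layer $l$, and let $r_l=(\hat D_l-D_l)\hat z_l$. Then $r_l$ is supported on $S_l$, $|r_{lj}|\le|\delta_{lj}|$, and $\hat h_l-h_l=a(D_l\delta_l+r_l)$. Unrolling the recursion gives $\delta_l=\zeta_l+e_l$, where
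$$\zeta_l=\sum_{k\le l}M_{l,k}\Delta_kh_{k-1},\qquad e_l=\sum_{k<l}N_{l,k}r_k+e^\circ_l,\qquad e_l^\circ=\sum_{k\le l}M_{l,k}\Delta_k(\hat h_{k-1}-h_{k-1}).$$
Put $S=\sqrt m+\max_{l<L}|S_l|$ and $T_l=\{j:|z_{lj}|\le2|\zeta_{lj}|\}$.

**Lemma 5.** *On $\mathcal G$, the following hold for every $\Delta$ of norm at most $\rho$.*

*(a) $\|\zeta_l\|,\|\delta_l\|\prec1$, $\|e_l^\circ\|\prec m^{-1/2}$ and $S\prec m^{2/3}$. The restriction of $e_l$ to any set $T$ has norm $\prec\sqrt{\max(|T|,S)/m}$.*

*(b) $S\prec\sqrt m+\max_{l<L}|T_l|$, and $\|r_l\|_1\prec\sum_{j\in T_l}|\zeta_{lj}|+S/\sqrt m$.*

*(c) $\|\hat J-J\|_F\prec S/\sqrt m$, and*
$$\hat J-J=\sum_{k\le L}M_{L,k}\Delta_kH_{k-1}+\sum_{l<L}N_{L,l}(\hat D_l-D_l)U_l+\tilde O\big(m^{-1/6}S/\sqrt m\big).$$

*Proof.* (a) By Lemma 2, $B:=1+\max_l\|\zeta_l\|\prec1$. Suppose that $|S_k|\le m^{3/4}$, $\|r_k\|\le B$ and $\|\delta_k\|\le m^{1/4}$ for all $k<l$. Then $\|e^\circ_l\|\prec m^{-1/4}$ and $\|\delta_l\|\prec1$. A flip requires $|z_{lj}|\le|\delta_{lj}|$, so
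$$|S_l|\le|I_l(m^{-1/3})|+m^{2/3}\|\delta_l\|^2\prec m^{2/3}.$$
By Lemma 2(b), $e_l$ has norm $\prec m^{-1/8}$ on $S_l$, so $\|r_l\|\le B$. This closes the induction with constants independent of $l$. The remaining claims follow from $\|\hat h_k-h_k\|\le a\|\delta_k\|$ and Lemma 2(b).

(b) On $S_l\setminus T_l$ we have $|e_{lj}|\ge|z_{lj}|/2>|\zeta_{lj}|$. By (a), $|S_l\setminus T_l|\le|I_l(t)|+\Lambda^CS/(mt^2)$. Choose $t=\Lambda^{C'}m^{-1/2}$ so that the last term is at most $S/2$. This gives the first claim. The second follows from $\|r_l\|_1\le\sum_{T_l}|\zeta_{lj}|+2\sum_{S_l}|e_{lj}|$ and (a).

(c) We have the exact identity
$$\hat U_l-U_l=\sum_{k\le l}M_{l,k}\Delta_k\hat H_{k-1}+\sum_{k<l}N_{l,k}(\hat D_k-D_k)\hat U_k.$$
Let $X_1=\max_{l<L}\|\hat U_l-U_l\|_F$, and let $X_2$ be the same maximum with the rows restricted to $S_l$. Then $\|\hat H_k-H_k\|_F\prec m^{-1/2}(X_1+\sqrt S)$, and Lemma 2 gives
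$$X_1\prec\sqrt S+m^{-1/2}X_1+X_2,\qquad X_2\prec1+m^{-1/2}X_1+\sqrt{S/m}\,(\sqrt S+X_2).$$
Since $\sqrt{S/m}\prec m^{-1/6}$, we obtain $X_1\prec\sqrt S$ and $X_2\prec S/\sqrt m$. Removing the hats from $\hat H$ and $\hat U$ on the right of the identity for $l=L$ therefore costs $\prec\sqrt{S/m}\,(1+X_2)$. The two remaining sums are $\prec1$ and $\prec S/\sqrt m$. ∎

From now on $x\sim\mathcal D_X$ is independent of $(G,\Delta)$. For the $j$-th row $g_j$ of $G_l$, define
$$\mu_j(t)=\mathbb P_x(|g_j\cdot h_{l-1}(x)|\le t),\qquad w_j=1+\mu_j(t)/t,\qquad Q_l(t)=\sum_{j\in I_l(t)}|\zeta_{lj}|.$$

**Lemma 6** (*few flips on average*). *Let $l<L$ and $t\ge m^{-0.9}$. Then $\mathbb Ew_j^3\prec1$, and $\mathbb Ew_j^3\lesssim A^3$ if $l=1$. Moreover,*
$$\|1_{\mathcal G}Q_l(t)\|_{L^{4/3}}\prec t\sqrt m,\qquad\|1_{\mathcal G}S\|_{L^{4/3}}\prec\sqrt m,\qquad\mathbb E[1_{\mathcal G}\|r_l\|_1]\prec m^{1/5}.$$

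*Proof.* Given $G$, let $p$ be the density of $g_j\cdot h_{l-1}(x)$ plus independent $\mathcal N(0,t^2)$ noise. Then $\mu_j(t)/t\lesssim p(0)$ and
$$p(0)^{3/2}\le\tfrac32\int p^{1/2}|p'|\le\tfrac32\|p'\|_{L^2}.$$
By Plancherel's theorem, $\mathbb E_{g_j}\|p'\|_{L^2}^2\asymp\mathbb E_{x,x'}(t^2+\|h_{l-1}-h'_{l-1}\|^2)^{-3/2}$. The bounds on $\mathbb Ew_j^3$ follow from Lemma 3(a) and $\|x-x'\|\ge\sin\theta$.

By Cauchy–Schwarz, $Q_l(t)^2\le Z_1Z_2$, where
$$Z_1=\sum_{j\in I_l(t)}\zeta_{lj}^2/w_j,\qquad Z_2=\sum_{j\in I_l(t)}w_j.$$
Lemma 2(c) gives $\mathbb E[1_{\mathcal G}Z_2^2]\lesssim tm\sum_j\mathbb E[\mu_j(t)w_j^2]\prec(tm)^2$. We claim that
$$\mathbb E[1_{\mathcal G}Z_1]\prec t.\tag7$$

Write $\zeta_{lj}=\Delta_{l,j}\cdot h_{l-1}+g_j\cdot B(x)\Delta$. Here $\Delta_{l,j}$ is a row of $\Delta_l$, and $B(x)$ is the linear map $\Delta\mapsto aD_{l-1}\zeta_{l-1}$, which is zero if $l=1$. Since $\mu_j(t)/w_j\le t$, the first summand contributes $\lesssim t\rho^2$ to (7).

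For the second, condition on the earlier layers. Let $\mathcal X$ be the set of $x$ with $\|h_{l-1}\|\ge\frac12$ and $\|B(x)\|\le\Lambda^Cm^{-1/2}$, where $C$ is such that $x\in\mathcal X$ on $\mathcal G$. The matrices
$$X_j=\frac{1\{\|g_j\|^2\le2m\}}{w_j}\,\mathbb E_x\Big[1\{x\in\mathcal X,\ j\in I_l(t)\}\,B(x)^\top g_jg_j^\top B(x)\Big]$$
are independent, and $\|X_j\|\prec\mu_j(t)/w_j\le t$. For $\|h\|\ge\frac12$ we have $\mathbb E[1\{|g\cdot h|\le t\}gg^\top]\preceq2tI$, so $\|\sum_j\mathbb EX_j\|\prec t$. By (3), the second summand contributes at most $2\rho^2\,\mathbb E\|\sum_jX_j\|\prec t$. This proves (7), and Hölder's inequality gives the bound on $Q_l(t)$.

Finally, split $T_l$ by the size of $|\zeta_{lj}|$. The indices with $|\zeta_{lj}|\le m^{-1/2}$ number $\lesssim\sqrt m$, and they contribute $\lesssim1$ to $\sum_{T_l}|\zeta_{lj}|$. The others fall into $O(\log m)$ dyadic classes $t/4<|\zeta_{lj}|\le t/2$. Each class lies in $I_l(t)$ and has size at most $4Q_l(t)/t$.

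Within a class, the indices with $w_j\le m^{1/5}$ contribute at most $4m^{1/5}Z_1/t$ to the sum. The remaining indices have expected number $\prec m^{2/5}$, so they contribute $\prec m^{1/5}$ in expectation by Cauchy–Schwarz. Now use (7) and Lemma 5(b). ∎

**Lemma 7** (*flips in the first layer*). $\mathbb E\|N_{L,1}(\hat D_1-D_1)U_1P_x\|_F\lesssim A\rho$.

*Proof.* Let $b_j$ be the columns of $M_{L,2}G_2=N_{L,1}/a$, and let $g_j$ be the rows of $G_1$. The norm is at most
$$a\sup_{\|V\|_F=1}\sum_{j\in S_1}|b_j^\top VP_xg_j|.$$

Condition on $x,z_1,z_2,G_3,\dots,G_L$, which fixes $M_{L,2}$. The $P_xg_j$ are then independent standard Gaussians on $x^\perp$. Also $G_2=\tilde G+(z_2-\tilde Gh_1)h_1^\top/\|h_1\|^2$, where $\tilde G$ is an independent standard Gaussian matrix. We have $M_{L,2}z_2=F\prec1$, and the entries of $h_1$ are $\prec m^{-1/2}$. So w.o.p. each $b_j$ is within $\tilde O(m^{-1/2})$ of the $j$-th column of $M_{L,2}\tilde G$.

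With these columns in place of $b_j$, the summands are i.i.d. for fixed $V$. Their eighth moments are $\lesssim1$, because $\|M_{L,2}\|\le2$. Put $t_0=\rho/\sqrt m\ge m^{-0.6}$. Truncation at $\Lambda^C$, Hoeffding's inequality and a $1/m$-net for $V$ give, w.o.p.,
$$\sup_{\|V\|_F=1}\sum_{j\in I_1(t)}|b_j^\top VP_xg_j|^8\lesssim tm\qquad\text{for all }t=2^it_0\le2\rho,\ i\ge0.$$

Let $\mathcal C_t$ be the set of $j$ with $t/2<\|\Delta_{1,j}\|\le t$, with the lower bound omitted for $t=t_0$. Flips in $\mathcal C_t$ lie in $I_1(t)$, and $|\mathcal C_t|\le4m(t_0/t)^2$. By Hölder's inequality and Lemma 6,
$$\mathbb E|\mathcal C_t\cap I_1(t)|=\mathbb E\sum_{j\in\mathcal C_t}\mu_j(t)\lesssim Atm\,(t_0/t)^{4/3}.$$
By Hölder's inequality again, this class contributes
$$\lesssim a\,(tm)^{1/8}\,\big(\mathbb E|\mathcal C_t\cap I_1(t)|\big)^{7/8}\lesssim A\rho\,(t_0/t)^{1/6}.$$
Summing over $t$ proves the lemma. ∎

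Let $\tau=m^{-0.24}$ and $\kappa(z)=1\{|z|\le\tau\}/(2\tau)$.

**Lemma 8** (*flips in later layers act linearly*). *Let $2\le l<L$. With probability $1-\tilde O(m^{-0.001})$,*
$$N_{L,l}(\hat D_l-D_l)U_l=N_{L,l}\,\mathrm{diag}(\kappa(z_l)\odot\zeta_l)\,U_l+\tilde O(m^{-0.001}).$$

*Proof.* We find a small Gaussian component of $z_l(x)$ about which a noisy copy of $\Delta$ carries little information. Put
$$n=\lceil m^{0.51}\rceil,\quad s=m^{-0.22},\quad\nu=m^{-0.502},\quad\nu'=m^{-0.501},\quad\ell=m^{0.496}.$$

*Step 1: the Gaussian component.* Draw $x_1=x,x_2,\dots,x_n$ independently from $\mathcal D_X$. Call $x_i$ *isolated* if it is separated from all the others. By Assumption 2, $x$ is isolated with probability $1-\tilde O(m^{-0.01})$.

Let $\mathsf H$ have columns $h_{l-1}(x_i)$ for the isolated $x_i$. By Lemma 4, w.o.p. $\mathsf H^\top\mathsf H\succeq m^{-0.4}I$. In that case let $R\in\mathbb R^{m\times n}$ be $s\mathsf H(\mathsf H^\top\mathsf H)^{-1}$, padded with zero columns for the other indices. Otherwise let $R=0$. Then $\|R\|\le m^{-0.02}$.

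Take independent standard Gaussian matrices $G^\circ\in\mathbb R^{m\times m}$ and $\Xi=(\xi_1,\dots,\xi_n)\in\mathbb R^{m\times n}$, and realize
$$G_l=\bar G_l+\Xi R^\top,\qquad\bar G_l=G^\circ(I-RR^\top)^{1/2}.$$
Then draw $\Delta$ from its conditional law given $G$. Given the inputs and the other layers, $G_l$ is standard Gaussian, so $(x,G,\Delta)$ has the correct law.

A bar marks quantities at $x$ computed with $\bar G_l$ in place of $G_l$. They are determined by $\mathcal F=(x_1,\dots,x_n,G^\circ,(G_k)_{k\ne l})$, which is independent of $\Xi$. With probability $1-\tilde O(m^{-0.01})$,
$$z_l=\bar z_l+s\xi_1.\tag8$$

Let $\tilde\Delta=\Delta+\nu\Gamma$, where $\Gamma$ is an independent standard Gaussian tuple. Given $(\mathcal F,\Xi)$, the law of $\tilde\Delta$ has relative entropy at most $\rho^2/(2\nu^2)$ from $\mathcal N(0,\nu^2I)$, by convexity. The $\xi_i$ are independent given $\mathcal F$, so
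$$\sum_i\mathsf I(\xi_i;\tilde\Delta\mid\mathcal F)\le\mathsf I(\Xi;\tilde\Delta\mid\mathcal F)\le\rho^2/(2\nu^2).$$
The construction is symmetric in $i$. Hence
$$\mathsf I\big(\xi_1;(\mathcal F,\tilde\Delta)\big)\prec m^{0.494}.\tag9$$

*Step 2: a short list of candidates for $\delta_l$.* We work on $\mathcal G$. By Lemma 6, $r=(r_k)_{k<l}$ satisfies $\|r\|_1\le m^{0.21}$ with probability $1-\tilde O(m^{-0.01})$.

Let $\mathcal R$ be the set of averages of $\lceil m^{0.44}\rceil$ vectors, each equal to $0$ or to $\pm m^{0.21}$ times a coordinate vector. Then $|\mathcal R|\le\exp(m^{0.45})$. Sample these vectors independently with mean $r$. The entries of $N_{l,k}$ are $\prec m^{-1/2}$. So Markov's and Hoeffding's inequalities yield some $\tilde r\in\mathcal R$ with
$$\|\tilde r-r\|\le1,\qquad\Big\|\sum_{k<l}N_{l,k}(r_k-\tilde r_k)\Big\|_\infty\prec m^{-0.51}.$$

Regard $\zeta_k$ as a linear function of $\Delta$, and define
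$$\tilde p=aD_{l-1}\Big(\zeta_{l-1}(\tilde\Delta)+\sum_{k<l-1}N_{l-1,k}\tilde r_k\Big)+a\tilde r_{l-1},\qquad\tilde\delta=\tilde\Delta_lh_{l-1}+\bar G_l\tilde p.$$
For each fixed $\tilde r\in\mathcal R$, the vector $\tilde\delta$ is determined by $(\mathcal F,\tilde\Delta)$. For the $\tilde r$ chosen above,
$$\delta_l-\tilde\delta=\Big[-\nu\zeta_l(\Gamma)+\sum_{k<l}N_{l,k}(r_k-\tilde r_k)\Big]+\Xi R^\top\tilde p+e_l^\circ.$$
We bound the three terms w.o.p.

- The entries of every $\zeta_k(\Gamma)$ are $\prec1$. So the bracket has entries at most $\nu'/3$, and $\|\tilde p\|\prec m^{-1/2}$.
- Every $n\times n$ submatrix of $\Xi$ has norm $\prec\sqrt n$. So any $n$ entries of $\Xi R^\top\tilde p$ have squared norm $\prec m^{-0.53}$, and only $\prec m^{0.472}$ entries exceed $\nu'/3$.
- By Lemma 5(a), only $\prec m^{0.002}$ entries of $e_l^\circ$ exceed $\nu'/3$.

Consequently,
$$|\delta_{lj}-\tilde\delta_j|\le\nu'\quad\text{for all but at most }m^{0.48}\text{ indices }j.\tag{10}$$

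*Step 3: the coefficients.* Let $c_j\in\mathbb R^{o\times d}$ be column $j$ of $N_{L,l}$ times row $j$ of $U_l$. Then $\|c_j\|\prec m^{-1/2}$. We show that on (8), w.o.p.,
$$\|c_j-\bar c_j\|\prec m^{-0.52}.\tag{11}$$
The entries of $U_l-\bar U_l=\Xi R^\top H_{l-1}$ are Gaussian given $\mathcal F$, and hence $\prec m^{-0.02}$.

Next, $\|h_l-\bar h_l\|\prec s$, and both vectors are independent of the later layers. The proof of Lemma 3(a), started at layer $l$, gives $\|h_i-\bar h_i\|\prec s$ for $i\ge l$. Hence $\|z_i-\bar z_i\|_\infty\prec s$ for $i>l$. By Lemma 2(c), $\bar D_i-D_i$ has $\prec sm$ nonzero entries. Lemma 2(b) also applies to $\bar N_{i,l}$. So every column of
$$\bar N_{L,l}-N_{L,l}=\sum_{l<i<L}N_{L,i}(\bar D_i-D_i)\bar N_{i,l}$$
equals $aG_L$ times a vector of norm $\prec\sqrt s$ that is independent of $G_L$. The entries of this matrix are therefore $\prec m^{-0.61}$, and (11) follows.

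*Step 4: concentration.* Let $[\delta]$ denote $\delta$ clipped to $[-\tau,\tau]$, and set
$$Y(z,\delta)=1\{z+[\delta]\ge0\}-1\{z\ge0\}-[\delta]\kappa(z).$$
Then $|Y|\le1$, $Y=0$ for $|z|>\tau$, $\int Y\,dz=0$ and $\int|Y|\,dz\le2|[\delta]|$. Put
$$z_j=\bar z_{lj}+s(\xi_1)_j,\qquad\bar I=\{j:|\bar z_{lj}|\le3\Lambda s\},\qquad\mathcal V=\frac1s\sum_{j\in\bar I}|[\tilde\delta_j]|.$$

Suppose first that $\xi_1$ is independent of $(\mathcal F,\tilde\Delta)$, and condition on the latter. The $z_j$ are then independent. Their densities are bounded by $1/s$, with derivatives bounded by $1/s^2$. For fixed $\tilde r$, the variables $Y_j=Y(z_j,\tilde\delta_j)$ thus satisfy
$$\mathbb EY_j^2\le\mathbb E|Y_j|\le2|[\tilde\delta_j]|/s,\qquad|\mathbb EY_j|\le2|[\tilde\delta_j]|\tau/s^2.$$
By Bernstein's inequality and a union bound, the following hold for all $\tilde r\in\mathcal R$ with probability at least $1-e^{-\ell}$:
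$$\begin{gathered}\#\{j\in\bar I:|z_j+[\tilde\delta_j]|\le\nu'\}\lesssim|\bar I|\nu'/s+\ell,\qquad\sum_{j\in\bar I}|Y_j|\lesssim\mathcal V+\ell,\\ \Big\|\sum_{j\in\bar I}\bar c_jY_j\Big\|\prec\max_j\|\bar c_j\|\,\big(\mathcal V\tau/s+\sqrt{\mathcal V\ell}+\ell\big).\end{gathered}\tag{12}$$
By (4) and (9), under the true law (12) holds for all $\tilde r\in\mathcal R$ with probability $1-\tilde O(m^{-0.002})$.

*Step 5: conclusion.* Take $\tilde r$ from Step 2. W.o.p. $\|\xi_1\|_\infty\le2\Lambda$, so (8) gives $I_l(2\tau)\subset\bar I\subset I_l(5\Lambda s)$. Thus the restriction to $\bar I$ in (12) omits no nonzero term, and $|\bar I|\prec sm$.

By (10) and Lemma 5(a), $\mathcal V\prec\sqrt m+Q_l(5\Lambda s)/s$. By Lemma 6 and Markov's inequality, $\mathcal V\prec m^{0.501}$ with probability $1-\tilde O(m^{-0.001})$. Then (11) and (12) give $\sum_jc_jY_j\prec m^{-0.001}$.

If $|\delta-\tilde\delta|\le\nu'$, then $|Y(z,\delta)-Y(z,\tilde\delta)|\le1\{|z+[\tilde\delta]|\le\nu'\}+\nu'\kappa(z)$. By (10), (12) and Lemma 2(c),
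$$\sum_j|Y(z_j,\delta_{lj})-Y_j|\prec m^{0.499}.$$
Removing the clipping from the $Y(z_j,\delta_{lj})$ changes them by a total of at most $3\|\delta_l\|^2/\tau^2\prec m^{0.48}$. Since $\|c_j\|\prec m^{-1/2}$, the lemma holds with $\delta_l$ in place of $\zeta_l$.

It remains to remove $e_l$. For a coordinate vector $v$, its contribution is $N_{L,l}Ee_l$, where $E=\mathrm{diag}(\kappa(z_l)\odot U_lv)$ has norm $\prec1/\tau$. The part from $e_l^\circ$ is $\prec m^{-0.26}$. The matrix $N_{L,l}EN_{l,k}$ equals $aG_L$ times a matrix of norm $\prec1/\tau$ that is independent of $G_L$. Its entries are therefore $\prec m^{-0.26}$ w.o.p. So the part from $r$ is $\prec m^{-0.26}\|r\|_1\le m^{-0.05}$. ∎

Define the linear maps
$$\Psi_1(x)\Delta=\sum_{k=1}^LM_{L,k}\Delta_kH_{k-1}P_x,\qquad\Psi_2(x)\Delta=\sum_{l=2}^{L-1}N_{L,l}\,\mathrm{diag}(\kappa(z_l)\odot\zeta_l)\,U_lP_x.$$

**Lemma 9** (*no dependence on depth*). *For $\Psi\in\{\Psi_1,\Psi_2\}$, $\mathbb E\|\Psi(x)\Delta\|_F\lesssim A^{3/2}\rho$.*

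*Proof.* Given $(G,\Delta)$, choose $V(x)$ of Frobenius norm one with $\langle V(x),\Psi(x)\Delta\rangle=\|\Psi(x)\Delta\|_F$. Then
$$\mathbb E_x\|\Psi(x)\Delta\|_F\le\rho\,\|\mathbb E_x\Psi(x)^*V(x)\|_F\le\rho\,\big(\mathbb E_{x,x'}\|\Psi(x)\Psi(x')^*\|\big)^{1/2}.$$
On $\mathcal G$ we have $\|\Psi(x)\|\prec1/\tau$. So pairs that are not separated contribute $\prec m^{-0.52}\tau^{-2}=m^{-0.04}$ to the expectation. Since $\mathbb E\theta^{-3}\le4A^3$, it suffices to show that for separated pairs, w.o.p.,
$$\|\Psi(x)\Psi(x')^*\|\lesssim\theta^{-3}.\tag{13}$$
For $\Psi_1$, Lemmas 2 and 3 bound the left side by $4\sum_k\|P_xH_{k-1}^\top H'_{k-1}P_{x'}\|\lesssim\sum_ky_k^3\lesssim1/\theta$.

For $\Psi_2$, fix unit $b\in\mathbb R^o$ and $v\perp x$, and a layer $2\le l<L$. Put $E_l=\mathrm{diag}(\kappa(z_l)\odot U_lv)$, and $E_i=D_i$ for $i\ne l$. Define $q_L=b$ and $q_i=aE_iG_{i+1}^\top q_{i+1}$. The $l$-th term of $b^\top(\Psi_2(x)\Delta)v$ is $\sum_{k\le l}q_k^\top\Delta_kh_{k-1}$.

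Define $E_i',q_i'$ in the same way from $x',b',v',l'$, and put $\lambda_i=a^2\,\mathrm{tr}(E_iE_i')$. We claim that w.o.p.
$$\langle q_k,q_k'\rangle=\langle b,b'\rangle\prod_{i=k}^{L-1}\lambda_i+\tilde O(m^{-1/2}\tau^{-2}).\tag{14}$$

Let $B_i=1/\tau$ for $i\le l$ and $B_i=1$ otherwise, so that $\|q_i\|\prec B_i$. Define $B'_i$ likewise. For $i\ge2$, let $\Pi$ project onto the span of the columns of $H_{i-1}$ and $H'_{i-1}$. This span has dimension at most $2d$ and contains $h_{i-1},h'_{i-1}$.

Conditioning on $G_i\Pi$ and on all other layers fixes $q_i,q_i',E_{i-1},E'_{i-1}$. Moreover $G_i=\tilde G+(G_i-\tilde G)\Pi$, with $\tilde G$ standard Gaussian and independent of the conditioning variables. Clearly $\Pi\tilde G^\top q_i\prec B_i$. Also $\Pi G_i^\top q_i\prec B_i$: given $G_1,\dots,G_{L-1}$, its coordinates in an orthonormal basis of the span are centered Gaussian with standard deviation $\prec aB_i\sqrt m$. Hence $q_{i-1}=aE_{i-1}\tilde G^\top q_i+\tilde O(aB_{i-1})$, and Bernstein's inequality gives
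$$\langle q_{i-1},q'_{i-1}\rangle=\lambda_{i-1}\langle q_i,q_i'\rangle+\tilde O(aB_{i-1}B'_{i-1}).$$
For $i\notin\{l,l'\}$ we have $\lambda_i=1-\theta_i/\pi+\tilde O(m^{-1/4})$. So $\prod_{j=k}^{i-1}|\lambda_j|\prec B_kB_k'/(B_iB_i')$, and iterating proves (14). The same proof applies when all $E_i=D_i$ and all $E_i'=D_i'$.

We next bound $\lambda_l$, using $z,z',u,u'$ from the proof of Lemma 3. It equals its mean given the earlier layers up to $\tilde O(m^{-1/2}\tau^{-2})=\tilde O(m^{-0.02})$. By linearity, this holds uniformly in $v,v'$. By Lemma 3(b), the variables $u_*=\mathbb E[u\mid z,z']$ and $u_*'=\mathbb E[u'\mid z,z']$ have standard deviation $\lesssim y_l^2$.

- If $l\ne l'$, the mean is $2\mathbb E[\kappa(z)u_*1_{z'\ge0}]$. Hence $|\lambda_l|\lesssim y_l^2$, and likewise $|\lambda_{l'}|\lesssim y_{l'}^2$.
- If $l=l'$, the mean is $2\mathbb E[\kappa(z)\kappa(z')uu']$. Since $\tau\le\sin\vartheta_l$, we have $|u_*|,|u_*'|\lesssim y_l^2$ when $|z|,|z'|\le\tau$. On that event $|\mathbb E[uu'\mid z,z']|\lesssim|\omega_l|+y_l^4\lesssim y_l^3$. The density of $(z,z')$ is $\lesssim1/(\theta y_l)$. Hence $|\lambda_l|\lesssim y_l^2/\theta$.

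Apply (14) on orthonormal bases. It gives $\Psi_2(x)\Psi_2(x')^*=I_o\otimes\mathcal K+\tilde O(m^{-0.02})$, where $\mathcal K$ is the bilinear form
$$\mathcal K(v,v')=\sum_{l,l'}\ \sum_{k\le\min(l,l')}\langle h_{k-1},h'_{k-1}\rangle\prod_{i=k}^{L-1}\lambda_i.$$
Any product of factors with $i\notin\{l,l'\}$ is $\lesssim1$. When $l=l'$, the factors with $i>l$ have product $\lesssim y_L/y_l$ by (6). Using $ly_l\le1/\theta$ and (6), we obtain
$$|\mathcal K(v,v')|\lesssim\sum_l\frac{l\,y_l\,y_L}\theta+\sum_{l<l'}l\,y_l^2y_{l'}^2\lesssim\frac{Ly_L}{\theta^2}+\frac1{\theta^2}\sum_ly_l^2\lesssim\frac1{\theta^3}.$$
This proves (13). ∎

### B.2 Proof of Theorem 1

*The estimate (5).* Let $\mathcal B$ be the event that the conclusion of Lemma 8 fails for some $l$. By Lemmas 5(c) and 6 and Hölder's inequality,
$$\mathbb E[1_{\mathcal G\cap\mathcal B}\|\hat J-J\|_F]\prec\mathbb P(\mathcal B)^{1/4}\prec m^{-1/4000}.$$
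On $\mathcal G\setminus\mathcal B$, Lemmas 5(c) and 8 give
$$(\hat J-J)P_x=\Psi_1(x)\Delta+\Psi_2(x)\Delta+N_{L,1}(\hat D_1-D_1)U_1P_x+\tilde O\big(m^{-0.001}+m^{-1/6}S/\sqrt m\big).$$
Lemmas 6, 7 and 9 now prove (5).

*Part (i).* By Lemma 1, for a fixed unit $v$, $\|Jv\|^2$ is distributed as $\chi_o^2$ times a product of $L-1$ independent copies of $\Upsilon$. So $\mathbb E\|Jv\|^2=o$ and $\mathbb E\|Jv\|\asymp\sqrt o$. Assumption 2 forces $d\ge2$, and hence
$$\mathbb E\|JP_x\|_F\asymp\mathbb E\|J\|_F\asymp\sqrt{od}.$$
Both claims follow from (2) and (5).

*Part (ii), upper bound.* On $\mathcal G$, Lemma 5(a) gives $\hat F-F=\zeta_L+\tilde O(m^{-1/6})$. Also $\|\zeta_L\|\le4\sum_k\|\Delta_k\|_F\le4\rho\sqrt L$. Since $\mathbb E\|F\|\le\sqrt o$, the claim follows from (i).

*Part (ii), lower bound.* Fix a unit $b\in\mathbb R^o$. Put $Z_k=\mathbb E_x[M_{L,k}^\top b\,h_{k-1}^\top]$ for $k>L/2$, and $Z_k=0$ otherwise. Consider the rule $\Delta=\rho Z/\|Z\|_F$, with $\Delta=0$ if $Z=0$. It satisfies $\mathbb E_x\langle b,\zeta_L\rangle=\rho\|Z\|_F$.

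Use Lemma 3(b) and (14) with all $E_i=D_i$ and $E_i'=D_i'$. They give
$$\|Z\|_F^2=\sum_{k>L/2}\mathbb E_{x,x'}\Big[\cos\theta_k\prod_{i=k}^{L-1}\Big(1-\frac{\theta_i}\pi\Big)\Big]+\mathrm{err},\qquad\mathbb E|\mathrm{err}|\le m^{-c}.$$
For $i>L/2$ we have $\theta_i\le\min(\pi/2,C/L)$, so each product is $\gtrsim1$. Also $\cos\theta_k\ge\cos\theta_2\ge0$. Finally $\mathbb E\cos\theta_2=\mathbb E\,\mathsf k(\langle x,x'\rangle)\ge1/\pi$, because $\mathsf k$ has nonnegative Taylor coefficients and $\mathbb E\langle x,x'\rangle^p\ge0$ for all $p$.

Hence $\mathbb E\|Z\|_F\gtrsim\sqrt L$, and
$$\mathbb E\|\hat J\|_F+\mathbb E\|J\|_F\ge\mathbb E\|\hat F-F\|\ge c\rho\sqrt L-1.$$
So either this rule or the rule $\Delta=0$ has $\mathbb E\|\hat J\|_F\gtrsim\sqrt{od}+\rho\sqrt L$. The claim follows from (2). ∎

## C Proof of the upper bound under noisy training

We use the change of measure behind the composition of Gaussian mechanisms (Mironov, 2017).

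*Proof of Theorem 2.* Condition on the training data. If all $u_t=0$, then $G^{(T)}$ is standard Gaussian. Relative to that process, the trained path has likelihood ratio
$$Z=\exp\sum_t\Big(\frac{\langle u_t,\Gamma_t\rangle}{\eta_t}-\frac{\|u_t\|_F^2}{2\eta_t^2}\Big).$$
The same expression with $qu_t$ in place of $u_t$ has mean one. So $\mathbb EZ^q\le e^{q(q-1)K^2/2}$ for $q>1$.

By Lemma 1, at initialization $\|Jv\|$ and $\|J^\top b\|$, for unit $v$ and $b$, are distributed as $\chi_o$ and $\chi_d$ times a product of $L-1$ independent copies of $\Upsilon^{1/2}$. Hölder's inequality applied to $\|Jv\|$ gives, for $p>1$,
$$\frac{\mathscr P(\hat f,\epsilon)}\epsilon\lesssim\sigma\big(1+\sqrt{p/o}\big)\,\|\Upsilon^{1/2}\|_{L^p}^{L-1}\,e^{K^2/(2(p-1))}.\tag{15}$$
For $p\ge2$, (2) and Minkowski's inequality over the rows of $J$ give the same bound with $\sqrt{p/d}$ in place of $\sqrt{p/o}$.

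We need two moment bounds.

- For $p\ge2$, $\|\Upsilon^{1/2}\|_{L^p}\le e^{Cp/m}$. Put $r=p/2$. If $r\le m/8$, then $\mathbb E\Upsilon^r\le\mathbb Ee^{r(\Upsilon-1)}\le e^{Cr^2/m}$. Otherwise use $\|\Upsilon\|_{L^r}\le2+4r/m$.
- $\|\Upsilon^{1/2}\|_{L^{3/2}}^{L-1}\le e^{-c_1L/m}$ for an absolute $c_1>0$. Indeed, $y^{3/4}\le1+\frac34(y-1)-c\min((y-1)^2,1)$ for $y\ge0$. Also $\mathbb E\min((\Upsilon-1)^2,1)\gtrsim1/m$ by the Paley–Zygmund inequality, since $\mathrm{Var}\,\Upsilon=5/m$ and $\mathbb E(\Upsilon-1)^4\lesssim m^{-2}$.

If $K^2\le c_1L/(2m)$, take $p=3/2$ in (15). This gives the bound $C\sigma e^{-c_1L/(2m)}$.

Otherwise $L/m\lesssim K\sqrt{L/m}$, and we take $p=2+K\min(K,\sqrt{m/L})$. Then $\sqrt p\lesssim1+K$, and the last two factors of (15) are together at most $C\exp(CK\sqrt{L/m})$. Enlarging $C$ accounts for the term $-cL/m$. ∎

## D Limitation and discussion

Theorem 1 uses two hypotheses that do not appear in (1): spread of the data and polynomial width. Some spread is necessary, but we have not optimized the exponent 4 in Assumption 2. The exponent $C_0$ produced by the proof is very large. Below that width our only result is Theorem 2, which needs injected noise, so noiseless training of narrow networks remains open. The radius $\rho$ is an input to our bounds, and the radius needed to fit a given data set can depend on the depth and the sample size. Finally, perturbation stability is an average-case measure, and our bounds do not exclude adversarial examples.
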